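# The Price of a Global Learning Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online gradient descent with a non-increasing global learning rate can have far more regret than with per-coordinate rates. We determine what a global rate can achieve when it may rise as well as fall. On $n$-dimensional boxes where per-coordinate rates guarantee regret $\sqrt T$, the worst-case regret of the best global rule is $\Theta(T^{1-1/(2n)})$ for each fixed $n$, and it is attained by drawing the rates independently from a fixed distribution. We also give a dimension-free characterization. Each scale of the problem defines an interval of learning rates. The number of rounds needed is governed by the longest interval for per-coordinate rates, by the union of the intervals for arbitrary global rates, and by their convex hull for non-increasing global rates.

## 1 Introduction

Per-coordinate learning rates are a standard tool in large-scale learning. Streeter and McMahan [15] justified them by exhibiting problems on which they give regret $O(\sqrt T)$, while every non-increasing global learning rate gives $\Omega(T^{2/3})$.

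That example depends on the word "non-increasing". Only one coordinate has a nonzero gradient on each round, so a global rate that may increase can copy the per-coordinate algorithm exactly. With dense gradients no such copying is possible, but a global rate could still serve different coordinates at different times. How much of the benefit of conditioning can be recovered in this way?

We show that a definite part of it can. Normalize the problem so that per-coordinate rates guarantee regret $\sqrt T$. Non-increasing global rates can then suffer linear regret already in four dimensions. In contrast, suitable random rates have regret $O(T^{1-1/(2n)})$ in dimension $n$, however badly the problem is scaled (Corollary 1). No rule improves this exponent, even if it sees each gradient before choosing the rate (Theorem 5).

In high dimensions the number of distinct scales takes the place of $n$. Theorem 1 determines the minimax regret of each box satisfying a mild regularity condition, up to a factor logarithmic in the condition number. The lower bound also has an offline form: with $K$ scales, the projected subgradient method can need $\Omega(\epsilon^{-2K})$ iterations on a single convex function, even with step sizes chosen in hindsight (Theorem 6).

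### 1.1 Background and notation

The feasible set is $F=\prod_{i=1}^n[-D_i/2,D_i/2]$, and $x_1=0$. On round $t$, an adversary who has seen $x_t$ picks a convex loss $f_t$ and a subgradient $g_t$ at $x_t$ with $|g_{t,i}|\le G_i$. All $D_i$ and $G_i$ are positive. The learner then moves to
$$x_{t+1}=P(x_t-\eta_tg_t),$$
where $P$ clips each coordinate to its interval. Regret is $\sum_{t=1}^Tf_t(x_t)-\min_{x\in F}\sum_{t=1}^Tf_t(x)$.

A *global rule* is any method, possibly randomized, of choosing the scalar $\eta_t\ge0$. It may use $T$, all the $D_i$ and $G_i$, and everything observed so far, including $f_t$ and $g_t$.

As in [15], convexity bounds the regret by $\sum_iR_i$, where
$$R_i=\sum_tg_{t,i}x_{t,i}+\frac{D_i}{2}\Big|\sum_tg_{t,i}\Big|.$$
If coordinate $i$ uses a constant rate $\eta$, the bound of Zinkevich [17] gives
$$R_i\le\frac{D_i^2}{2\eta}+\frac{\eta G_i^2T}{2}.\tag{1}$$
Hence the per-coordinate rates $D_i/(G_i\sqrt T)$ have regret at most $\sum_iD_iG_i\sqrt T$.

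We partition the coordinates into *classes* $C_1,\dots,C_K$ and write
$$\Delta_k^2=\sum_{i\in C_k}D_i^2,\qquad\Gamma_k^2=\sum_{i\in C_k}G_i^2.$$
Our upper bounds hold for every partition. For the matching lower bounds, we call a partition *regular* if in each class

1. the ratios $D_i/G_i$ agree to within a factor of 2, and
2. no coordinate dominates, meaning that $D_i^2\le\frac23\Delta_k^2$.

Grouping by $\lfloor\log_2(D_i/G_i)\rfloor$ gives the first property with $K\le2+\log_2\kappa$, where the condition number $\kappa$ is the largest ratio $D_i/G_i$ divided by the smallest. On a cube, the second property says only that no class is a singleton.

We write $[k=j]$ for an indicator, and use a prime for the value of a quantity on the next round.

## 2 Motivations

### 2.1 A motivating example

Take a unit cube with two strong features, having $G_i=1$, and $m\ge2T$ weak features, having $G_i=1/m$. All features may be active on every round. Per-coordinate rates have regret at most $3\sqrt T$. A constant global rate either leaves the weak features nearly fixed or throws the strong ones from one end of their range to the other.

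Suppose instead that on each round we take a long step with probability $p$, and a short step otherwise. The weak features learn from a random sample of the rounds, which suggests regret $\sqrt{T/p}$. Each long step erases what the strong features have learned, but because of the projection it can do nothing worse. Restarting them $pT$ times suggests regret $T\sqrt p$. The two costs balance at $T^{3/4}$. We will see that this is the best possible order.

### 2.2 Tradeoffs at one scale

Fix a target $\epsilon$ for the average regret. In the usual analysis, a step of size $\eta$ perturbs the squared distance to the comparator, and we can afford a perturbation of about $\epsilon\eta$. In class $k$ the perturbation is at most $\eta^2\Gamma_k^2$, and projection limits it to $\Delta_k^2$. Both of these exceed $\epsilon\eta$ exactly when $\eta$ lies in
$$I_k(\epsilon)=(\alpha_k,\beta_k),\qquad\alpha_k=\frac{\epsilon}{\Gamma_k^2},\qquad\beta_k=\frac{\Delta_k^2}{\epsilon}.$$
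This interval is empty if $\Delta_k\Gamma_k\le\epsilon$.

Define the *size* of a set $S\subset(0,\infty)$ to be $\exp\int_Sd\eta/\eta$. An interval $(\alpha,\beta)$ has size $\beta/\alpha$, sizes multiply over disjoint sets, and the empty set has size 1. A nonempty $I_k(\epsilon)$ has size $(\Delta_k\Gamma_k/\epsilon)^2$, the familiar number of rounds needed to learn class $k$ alone.

### 2.3 Tradeoffs across scales

With several classes, the three ways of setting learning rates correspond to three ways of combining the intervals.

| Type of method | $N(\epsilon)$ |
|---|---|
| per-coordinate rates | $N_{\max}(\epsilon)$, the largest size of any $I_k(\epsilon)$ |
| arbitrary global rules | $N_\cup(\epsilon)$, the size of $\bigcup_kI_k(\epsilon)$ |
| non-increasing global rules | $N_{\rm hull}(\epsilon)$, the size of the convex hull of $\bigcup_kI_k(\epsilon)$ |

**Theorem 1.** *Fix a regular partition into $K$ classes, $T\ge2$ and $\epsilon>0$. For each row of the table:*

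* *If $T\ge N(\epsilon)$, some deterministic method of that type guarantees regret at most $5K\epsilon T$.*
* *If $T\le N(\epsilon)$, every method of that type can be forced to have expected regret at least $\epsilon T/256$.*

The minimax regret therefore lies between $\epsilon^*T/256$ and $5K\epsilon^*T$, where $\epsilon^*=\inf\{\epsilon:N(\epsilon)\le T\}$. In §2.1 the intervals are $(\epsilon/2,2/\epsilon)$ and $(m\epsilon,m/\epsilon)$, and the three rows give $\Theta(\sqrt T)$, $\Theta(T^{3/4})$ and $\Theta(T)$.

*Proof.* The second row is proved in Theorems 2 and 3, and the third in Theorem 4. The first row is standard, as follows.

If $T\ge N_{\max}$, then $\Delta_k\Gamma_k\le\epsilon\sqrt T$ for all $k$, so $\sum_iD_iG_i\sqrt T\le K\epsilon T$ by Cauchy–Schwarz.

If $2\le T\le N_{\max}$, some class has $\Delta_k\Gamma_k\ge\epsilon\sqrt T$, and regularity gives $\sum_{i\in C_k}D_iG_i\ge\Delta_k\Gamma_k/2$. Use linear losses with independent uniform gradients $g_{t,i}=\pm G_i$. A sum of $T$ random signs has expected absolute value at least $\sqrt{T/2}$ [16]. So the expected regret is at least $\sum_iD_iG_i\sqrt{T/8}\ge\epsilon T/6$. ∎

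## 3 Regret Bounds using a Random Learning Rate

Algorithm 1 uses one rate for each connected component of the union. Its rates do not depend on the data.

> **Algorithm 1: Gradient descent with a random global rate**
>
> **Input:** $\epsilon$ and the pairs $(\Delta_k,\Gamma_k)$.
>
> 1. Call class $k$ *significant* if $\Delta_k\Gamma_k>2\epsilon$. If no class is significant, always use $\eta_t=0$.
> 2. Let $(A_1,B_1),\dots,(A_M,B_M)$ be the components, in increasing order, of the union of $I_k(\epsilon)$ over significant classes.
> 3. Set $q_1=1$ and $q_{m+1}=q_mA_m/B_m$.
> 4. On each round, draw $\eta_t\in\{A_1,\dots,A_M\}$ independently, with $\Pr(\eta_t\ge A_m)=q_m$.

**Theorem 2.** *For any partition, if $T\ge N_\cup(\epsilon)$ then Algorithm 1 has expected regret at most $5K\epsilon T$. A deterministic rule that chooses $\eta_t$ after seeing $g_t$ achieves the same bound in $O(nK)$ time per round.*

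*Proof.* A class that is not significant contributes at most $T\Delta_k\Gamma_k\le2\epsilon T$ to $\sum_iR_i$.

Let $k$ be significant, with $I_k\subseteq(A_m,B_m)$, so that $A_m\Gamma_k^2\le\epsilon$ and $\Delta_k^2\le\epsilon B_m$. Apply Lemma 1 (below) with $A=A_m$ to each coordinate of $C_k$. Since $B_m>4A_m$, we have $\Pr(\eta=A_m)\ge\frac34q_m$. The quantities in the lemma therefore satisfy
$$\mu\ge\tfrac34q_mA_m=\tfrac34q_{m+1}B_m,\qquad\pi\le q_{m+1}.$$
Also $Tq_{m+1}\ge1$, because $1/q_{M+1}\le N_\cup(\epsilon)\le T$. Summing over the class,
$$\sum_{i\in C_k}\mathbb E R_i\le\frac32TA_m\Gamma_k^2+\frac{\Delta_k^2}{\mu}\Big(\frac58+\frac32T\pi\Big)\le\frac32\epsilon T+\frac{4\epsilon}{3q_{m+1}}\cdot\frac{17}{8}Tq_{m+1}<5\epsilon T.$$

For the deterministic rule, add up the potentials of Lemma 1 over all coordinates of significant classes. Choose $\eta_t\in\{A_1,\dots,A_M\}$ to minimize the next value of this sum. The minimum is at most the expectation, so the same total bound holds. ∎

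**Lemma 1.** *Let $\eta\ge0$ be a random variable and let $A>0$. Put $\mu=\mathbb E\big[\eta\,[\eta\le A]\big]$ and $\pi=\Pr(\eta>A)$, and assume $\mu>0$. For one coordinate, with its index suppressed, define*
$$b_t=x_t+\mu\sum_{s<t}g_s,\qquad\Psi_t=\sum_{s<t}g_sx_s+\frac{x_t^2+D\sqrt{b_t^2+D^2}-D^2}{2\mu}.$$
*Then $\Psi_1=0$ and $R\le\Psi_{T+1}+5D^2/(8\mu)$. Moreover, given any history and any $g_t$, a fresh draw of $\eta$ satisfies*
$$\mathbb E\,\Psi_{t+1}-\Psi_t\le\tfrac32\big(AG^2+\pi D^2/\mu\big).$$

*Proof.* The bound on $R$ follows from $\mu|\sum_tg_t|\le|b_{T+1}|+|x_{T+1}|$ and $D|x|\le x^2+D^2/4$.

For the increment, let $v=\mu AG^2+\pi D^2$. Every feasible $w$ satisfies
$$\mathbb E(x'-w)^2-(x-w)^2\le-2\mu g(x-w)+v.\tag{2}$$
To see this, use $(x'-w)^2\le(x-\eta g-w)^2$ and $\eta^2\le A\eta$ when $\eta\le A$, and use $(x'-w)^2\le D^2$ otherwise.

The function $H(b)=\frac D2\sqrt{b^2+D^2}$ has slope at most $D/2$ in absolute value and second derivative at most $1/2$. Let $u$ be minus its slope at $b$, so that $u$ is feasible. Since $b'-b=x'-x+\mu g$, Taylor's theorem gives
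$$\begin{aligned}\mu(\Psi'-\Psi)&\le\mu gx+\tfrac12(x'^2-x^2)-u(b'-b)+\tfrac14(b'-b)^2\\&\le\mu g(x-u)+\tfrac12\big((x'-u)^2-(x-u)^2\big)+\tfrac12(x'-x)^2+\tfrac12\mu^2g^2.\end{aligned}$$
Apply (2) with $w=u$ and with $w=x$, and note that $\mu^2g^2\le v$ because $\mu\le A$. The expectation is at most $3v/2$. ∎

**Corollary 1.** *For any partition, some global rule has regret at most $10\,W\,T^{1-1/(2K)}$, where $W=\sum_k\Delta_k\Gamma_k$. In particular, taking singleton classes, every box admits regret at most*
$$10\Big(\sum_iD_iG_i\Big)T^{1-1/(2n)}.$$

*Proof.* If $T^{1/(2K)}<2$, the trivial bound $WT$ suffices. Otherwise set $\epsilon=2WT^{-1/(2K)}/K$. By the AM–GM inequality,
$$N_\cup(\epsilon)\le\prod_k\Big(1+\frac{\Delta_k\Gamma_k}{\epsilon}\Big)^2\le\Big(1+\frac{W}{K\epsilon}\Big)^{2K}\le T,$$
and Theorem 2 applies. ∎

## 4 Matching Lower Bounds

Our adversary makes the classes behave like the digits of a counter. It offers progress on a class only after all classes with lower intervals have been learned. A step long enough to make real progress then undoes some of that learning. The next lemma does the accounting, with $e_{t,k}$ measuring the error that remains in class $k$.

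**Lemma 2.** *Let $(\alpha_k,\beta_k)$, $k=1,\dots,L$, be nonempty intervals in $(0,\infty)$ whose left and right endpoints both increase with $k$. Let $N$ be the size of their union, and let $T\le N$. Let $e_{t,k}\in[0,1]$, with $e_{1,k}=1$ for all $k$.*

*Suppose that on each round $t<T$ with $\max_ke_{t,k}\ge\frac12$, there are $\eta\ge0$ and an index $j$ such that $e_{t,k}<\frac12$ for all $k<j$, and*
$$e_{t+1,k}\ge\min\Big\{1,\ e_{t,k}+\frac{\eta^2}{\alpha_k\beta_k}-[k=j]\frac{\eta}{2\beta_k}\Big\}\quad\text{for all }k.\tag{3}$$
*Then $\max_ke_{t,k}\ge\frac12$ for all $t\le T$.*

*Proof.* Set $c_1=1$ and $c_{k+1}=c_k\min\{1,\beta_k/\alpha_{k+1}\}$. The gaps in the union are the intervals $[\beta_k,\alpha_{k+1}]$ with $\beta_k\le\alpha_{k+1}$, so $N=c_L\beta_L/\alpha_1$.

We claim that $\Phi_t=\sum_kc_k\beta_ke_{t,k}$ falls by at most $\alpha_1/2$ on any round satisfying (3). Only term $j$ can fall, and it falls by at most $c_j\eta/2$. This proves the claim if $\eta\le\alpha_1$. If $\eta\ge\alpha_j$, term $j$ does not fall at all.

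Otherwise $\alpha_k\le\eta<\alpha_{k+1}$ for some $k<j$. Since $e_{t,k}<\frac12$, this error rises by at least $\min\{\frac12,\eta/\beta_k\}$. Term $k$ therefore gains at least
$$\tfrac12c_k\min\{\eta,\beta_k\}\ge\tfrac12c_{k+1}\eta\ge\tfrac12c_j\eta,$$
which covers the loss in term $j$.

Finally, $\Phi_1\ge c_L\beta_L=N\alpha_1$. By induction, $\Phi_t\ge\Phi_1-(t-1)\alpha_1/2\ge\Phi_1/2$ for $t\le T$, and this forces some $e_{t,k}\ge\frac12$. ∎

### 4.1 Arbitrary global rules

**Theorem 3.** *If the partition is regular and $2\le T\le N_\cup(\epsilon)$, an adversary using linear losses forces regret at least $\epsilon T/256$ on every run of every global rule.*

*Proof.* Choose a minimal family of the intervals with the same union. None contains another, so we can number them $1,\dots,L$ as in Lemma 2. The other classes receive zero gradient.

We first reduce each class to a plane. By regularity, $C_k$ splits into sets $S$ and $S'$ that each carry at least a third of $\Delta_k^2$. (If some coordinate carries at least a third, take it alone as $S$. Otherwise add coordinates to $S$ until a third is reached.) Let $E_k$ be the plane spanned by the orthogonal vectors $(D_i)_{i\in S}$ and $(D_i)_{i\in S'}$.

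Clipping maps $E_k$ into itself. It acts there as projection onto a centered rectangle whose half-sides are at least $\Delta_k/(2\sqrt3)\ge\Delta_k/4$. Also, any vector in $E_k$ of norm at most $\Gamma_k/4$ is an admissible gradient. Indeed, its $i$th entry has magnitude at most $\sqrt3\,\Gamma_kD_i/(4\Delta_k)$, and regularity gives $\Gamma_k/\Delta_k\le2G_i/D_i$.

Fix $u_k\in E_k$ of norm $\rho_k=\Delta_k/8$. These vectors form the comparator $u$. Let $y_k$ be the part of $x_t-u$ in class $k$, and put
$$e_{t,k}=\min\{1,\|y_k\|^2/\rho_k^2\}.$$
Then $e_{1,k}=1$. The disc of radius $\rho_k$ about $u_k$ lies in the rectangle, so clipping never changes this error: if clipping occurs, the error is 1 both before and after.

Let $\delta=\epsilon/256$, and let $j$ be the least index with $e_{t,j}\ge\frac12$. In class $k$ the adversary plays the gradient
$$g^{(k)}=\frac{\Gamma_k}{8}\,y_k^\perp+[k=j]\,\frac{\delta\,y_j}{\|y_j\|^2},\tag{4}$$
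where $y_k^\perp\in E_k$ is a unit vector orthogonal to $y_k$. The second term has norm at most $\sqrt2\,\delta/\rho_j\le\Gamma_j/8$, because $\epsilon<\Delta_j\Gamma_j$. So the gradient is admissible, and $g_t\cdot(x_t-u)=\delta$. For every $\eta\ge0$,
$$\|y_k-\eta g^{(k)}\|^2\ge\|y_k\|^2+\frac{\eta^2\Gamma_k^2}{64}-2\eta\delta\,[k=j].$$
Dividing by $\rho_k^2$ gives (3). By Lemma 2, the index $j$ exists on all $T$ rounds, so the regret is at least $\delta T$. ∎

### 4.2 Non-increasing rates and fixed schedules

The rules of Theorem 2 pay nothing for the gaps between intervals. To do this, a rule must be able to increase its rate, and it must also either randomize or look at the current loss.

**Theorem 4.** *If $T\ge N_{\rm hull}(\epsilon)$, some constant rate has regret at most $K\epsilon T$. If the partition is regular and $2\le T\le N_{\rm hull}(\epsilon)$, regret $\epsilon T/256$ can be forced on*

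1. *every non-increasing global rule, and*
2. *every deterministic global rule that fixes $\eta_t$ before seeing $f_t$ and $g_t$.*

*Proof.* A class with an empty interval contributes at most $\epsilon T$ to the regret, so assume some interval is nonempty. Write the hull as $(\alpha_a,\beta_b)$. If $T\ge\beta_b/\alpha_a$, use the constant rate $\alpha_a$. By (1), each class with a nonempty interval contributes at most $\epsilon\beta_b/(2\alpha_a)+\epsilon T/2\le\epsilon T$.

For the lower bounds, if $a=b$ then $N_{\rm hull}=N_\cup$ and Theorem 3 applies. Otherwise set up classes $a$ and $b$ as in the proof of that theorem. To *attack* class $k$, play (4) with $j=k$ in that class and zero elsewhere. An attack is admissible when $e_{t,k}\ge\frac12$, and it adds $\epsilon/256$ to the regret against $u$. It lowers $e_{t,k}$ by at most $\eta_t/(2\beta_k)$, and not at all if $\eta_t\ge\alpha_k$.

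In case 1, attack $a$ up to and including the first round with $\eta_t<\alpha_a$, and attack $b$ afterwards. In case 2, attack $a$ when $\eta_t\ge\alpha_a$, and $b$ otherwise. In both cases $e_{t,a}=1$ whenever $a$ is attacked, and $e_{t,b}\ge1-T\alpha_a/(2\beta_b)\ge\frac12$ throughout. ∎

## 5 Additional Lower Bounds

### 5.1 The exact exponent in each dimension

Theorem 3 uses two coordinates per scale. To match Corollary 1 in dimension $n$, every coordinate must supply a scale of its own. We achieve this with abutting intervals and a moving target.

**Theorem 5.** *For all $n$ and $T$ there is an $n$-dimensional problem with $D_iG_i=1$ for all $i$, on which every global rule can be forced to have expected regret at least $T^{1-1/(2n)}/384$.*

Thus Corollary 1 is tight up to a factor $O(n)$. The optimal exponents of $T$ in dimensions $1,2,3,\dots$ are $\frac12,\frac34,\frac56,\dots$

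*Proof.* For $n=1$, use random signs as in the proof of Theorem 1. Let $n\ge2$, and set
$$\epsilon=T^{-1/(2n)},\qquad D_i=\epsilon^{n-i},\qquad G_i=1/D_i.$$
We use linear losses and aim for regret $\epsilon T/384$. A single round with $g_{1,i}=G_i$ gives regret $n/2$, so we may assume $\epsilon T\ge16$.

Put $\alpha_i=\epsilon/G_i^2$ and $\beta_i=D_i^2/\epsilon$. Then $\beta_i=\alpha_{i+1}$, so the intervals $[\alpha_i,\beta_i]$ with $i<n$ cover $[\alpha_1,\epsilon]$. Also
$$\alpha_1=\epsilon^{2n-1}=\frac1{\epsilon T}\le\min\Big\{\epsilon^3,\frac1{16}\Big\}\le\frac\epsilon4.$$
Let $\delta=\epsilon/32$ and $\gamma=4\alpha_1\le\frac14$.

*The adversary.* It maintains a target for the last coordinate, given by $v_1=0$ and $v_{t+1}=v_t-\gamma g_{t,n}$. Once $|v_t|\ge\frac14$, it plays zero gradients. Until then, write $x=x_t$ and
$$y=x_n-v_t,\qquad z=|y|+\delta,\qquad s=\sum_{i<n}G_i|x_i|.$$
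With $\operatorname{sgn}0=1$, it plays the following admissible gradient.

| Round | $g_i$ for $i<n$ | $g_n$ |
|---|---|---|
| type A: $s\ge2\delta$ | $(2\delta/s)\,G_i\operatorname{sgn}x_i$ | $-(\delta/z)\operatorname{sgn}y$ |
| type B: $s<2\delta$ | $G_i\operatorname{sgn}x_i$ | $+(\delta/z)\operatorname{sgn}y$ |

Let $r_t=\sum_{i<n}g_ix_i+g_ny$ be the regret of the round against $(0,\dots,0,v_t)$. In type A, $r_t=2\delta-\delta|y|/z\ge\delta$. In type B, $r_t=s+\delta|y|/z\ge0$. Call a round *cheap* if it has type B and $|y|<\delta$. Every other round of either type has $r_t\ge\delta/2$.

*From the target to a fixed comparator.* Let $v=v_{T+1}$, so that $|v|\le\frac12$. We have $\sum_tg_{t,n}=-v/\gamma$ and $g_{t,n}v_t\ge(v_t^2-v_{t+1}^2)/(2\gamma)$. Hence the regret against $(0,\dots,0,\frac12\operatorname{sgn}v)$ is at least
$$\sum_tr_t+\frac{|v|-v^2}{2\gamma}.$$
Both terms are nonnegative. If $|v|\ge\frac14$, the second is at least $3\epsilon T/128$ and we are done. So assume $|v_t|<\frac14$ for all $t\le T+1$. It suffices to show that at most $5T/6$ rounds are cheap, since then $\sum_tr_t\ge\delta T/12=\epsilon T/384$.

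*A potential.* Let $Q=\sum_{i<n}x_i^2+2z^2$ and $\Lambda=\epsilon^2/8$. For $i<n$, coordinate $i$ moves toward or past zero, by a distance between $\min\{\eta|g_i|,D_i/2\}$ and $\eta|g_i|$. Therefore
$$x_i'^2\ge x_i^2-2\eta|g_ix_i|+\min\{\eta^2g_i^2,\ D_i^2/4\}.\tag{5}$$
We will also use $z'^2\ge z^2+2z(z'-z)$.

Consider a round of type A. If the last coordinate is clipped, then $|y'|>\frac14$ and $Q'\ge\frac18\ge\Lambda$. Otherwise $z'\ge z+(\eta-\gamma)\delta/z$, and (5) gives $Q'\ge Q-4\eta\delta+4(\eta-\gamma)\delta$. In either case
$$Q'\ge\min\{Q-4\gamma\delta,\ \Lambda\}.$$

In a round of type B, $z'\ge z+(\gamma-\eta)\delta/z$ whether or not clipping occurs. Since $s<2\delta$, inequality (5) gives
$$Q'\ge Q+4\gamma\delta-8\eta\delta+\sum_{i<n}\min\{\eta^2G_i^2,\ D_i^2/4\}.$$
There are three cases.

* If $\eta\le\alpha_1$, then $8\eta\delta\le2\gamma\delta$.
* If $\eta\in[\alpha_i,\beta_i]$ for some $i<n$, the $i$th summand is at least $\eta\epsilon/4=8\eta\delta$.
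* If $\eta>\epsilon$, then $\eta G_{n-1}>1\ge D_{n-1}$. Coordinate $n-1$ lands on an endpoint, so $Q'\ge\epsilon^2/4$.

In all three cases
$$Q'\ge\min\{Q+2\gamma\delta,\ \Lambda\}.$$

*Counting cheap rounds.* Let $\Phi=\min\{Q,\Lambda\}$. We have shown that $\Phi$ never falls by more than $4\gamma\delta$. On a cheap round, $Q\le s^2+8\delta^2\le12\delta^2$ because all $G_i\ge1$. Also $2\gamma\delta=\alpha_1\epsilon/4\le\epsilon^2/16$. Thus $Q+2\gamma\delta\le\Lambda$, and $\Phi$ rises by at least $2\gamma\delta$.

If there are $C$ cheap rounds, then $2\gamma\delta C-4\gamma\delta(T-C)\le\Lambda$. This gives
$$3C-2T\le\frac{\Lambda}{2\gamma\delta}=\frac{\epsilon^2T}{2}\le\frac T2,$$
so $C\le5T/6$. ∎

### 5.2 A single loss function

The adversaries above react to the learner. In high dimension, and at the cost of a constant depending on $K$, one fixed function suffices. The bound then holds even for rates chosen with full knowledge of the future.

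**Theorem 6.** *Fix positive pairs $(\Delta_k,\Gamma_k)$, $k=1,\dots,K$, and let $2\le T\le N_\cup(\epsilon)$. Let class $k$ consist of $2^T$ coordinates with $D_i=2^{-T/2}\Delta_k$ and $G_i=2^{-T/2}\Gamma_k$. There is a convex piecewise linear $f$, with a fixed admissible subgradient at each point, such that for all $\eta_1,\eta_2,\ldots\ge0$, every convex combination $\bar x$ of $x_1,\dots,x_T$ satisfies*
$$f(\bar x)-\min_Ff\ge\frac{\epsilon}{K\cdot500^{K+1}}.$$

Take $\Delta_k\Gamma_k=1$ and disjoint intervals, so that $N_\cup(\epsilon)=\epsilon^{-2K}$. Together with Corollary 1 applied to $f_t=f$, this shows that the worst-case iteration complexity of the projected subgradient method with $K$ scales and the best possible step sizes is $\Theta(\epsilon^{-2K})$, for each fixed $K$.

*Proof.* Keep a minimal family of classes $1,\dots,L$, as in Theorem 3. Index the coordinates of each class by $\omega\in\{\pm1\}^T$, and let $\mathbb E$ denote the average over $\omega$. For coordinate $i=(k,\omega)$, write $z_k(\omega)=\frac12+x_i/D_i\in[0,1]$. With $\delta_k=500^{-k}\epsilon$, define
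$$f=\max_{j\le L}\ \delta_j\,\mathbb Ez_j\ +\ \frac12\max_{s\le T}\ \sum_{k\le L}\Delta_k\Gamma_k\,\mathbb E[\omega_sz_k].$$
Then $f=0$ when all $z_k\equiv0$, so $\min_Ff\le0$. The linear piece $(j,s)$ has partial derivative $G_i\big(\omega_s/2+[k=j]\delta_k/(\Delta_k\Gamma_k)\big)$ in coordinate $i=(k,\omega)$, so its gradient is admissible.

*The iterates.* Suppose every $z_k$ is non-increasing in each sign, and some sign is unused, meaning that no $z_k$ depends on it. Then $\mathbb E[\omega_sz_k]\le0$ for all $s$, with equality if $s$ is unused. At such points we choose the gradient of piece $(j,s)$, where $j$ is the least maximizer in the first term and $s$ is the least unused sign. At other points we choose any active piece. The update is
$$z_k'=\operatorname{clip}_{[0,1]}(z_k-a_k\omega_s-b_k),\qquad a_k=\frac{\eta\Gamma_k}{2\Delta_k},\qquad b_k=[k=j]\frac{\eta\delta_k}{\Delta_k^2}\le\frac{a_k}2.$$
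This preserves monotonicity. By induction, the iterate on round $t\le T$ is of the form just described and depends only on $\omega_1,\dots,\omega_{t-1}$.

*The errors.* Let $\phi(z)=z^2$ on $[0,\frac12]$ and $\phi(z)=\frac12-(1-z)^2$ on $[\frac12,1]$, extended by constants outside $[0,1]$. This function is non-decreasing, 1-Lipschitz and unchanged by clipping, and its derivative is 2-Lipschitz. For $z\in[0,1]$ and $0\le a\le\frac15$,
$$\tfrac12\big(\phi(z+a)+\phi(z-a)\big)\ge(1-24a^2)\,\phi(z)+\tfrac12a^2.\tag{6}$$
Indeed, if $z\le\frac14$ then $\phi(z+a)=z^2+2az+a^2$ and $\phi(z-a)\ge z^2-2az$. If $z>\frac14$, the left side is at least $\phi(z)-a^2$, and $24\phi(z)\ge\frac32$.

Set $e_k=\min\{1,200\,\mathbb E\phi(z_k)\}$, which is initially 1. If $a_k\le\frac15$, then (6) and the independence of $z_k$ and $\omega_s$ give
$$200\,\mathbb E\phi(z_k')\ge(1-24a_k^2)e_k+100a_k^2-200b_k\ge e_k+4a_k^2-200b_k.$$
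If $a_k>\frac15$, then $z_k'\ge\frac1{10}$ whenever $\omega_s=-1$, so $e_k'=1$. Since $4a_k^2=\eta^2/(\alpha_k\beta_k)$ and $200b_k\le[k=j]\eta/(2\beta_k)$, inequality (3) holds in both cases.

If $e_k\ge\frac12$, then $\mathbb Ez_k\ge\mathbb E\phi(z_k)\ge\frac1{400}$. Thus $\delta_k\mathbb Ez_k>\delta_l\ge\delta_l\mathbb Ez_l$ for all $l>k$, which implies $j\le k$. So $e_k<\frac12$ for all $k<j$, and Lemma 2 applies.

It follows that every iterate $x_1,\dots,x_T$ satisfies $\sum_k\delta_k\mathbb Ez_k\ge\delta_L/400$. This inequality is linear, so it also holds at $\bar x$, where the first term of $f$ is therefore at least $\delta_L/(400L)$. The second term is nonnegative because $\bar x$ does not depend on $\omega_T$. ∎

## 6 Related Work

Regret bounds for per-coordinate rates are due to Streeter and McMahan [15], McMahan and Streeter [11], and Duchi, Hazan and Singer [5]. The separation in [15] concerns non-increasing rates and uses a dimension that grows with $T$. Cheng, Levy and Duchi [4] show that every constant global rate can lose a factor of order $\sqrt n$ against AdaGrad. Our lower bounds cover all global rules and are matched by upper bounds. Unlike the per-coordinate algorithms of [5, 11, 15], our algorithms need the $G_i$ and $T$ in advance.

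Meunier and Hendrickx [12] find the exact minimax regret of projected gradient descent, allowing adaptive rates, when only the Euclidean diameter and gradient norm are bounded. For convex losses a constant rate is then optimal. Their hard instance is equally hard for per-coordinate rates, so it does not measure the cost of sharing a rate.

The closest precedent for our upper bound is the Big-Step-Little-Step method of Kelner et al. [10]. They minimize a fixed sum of non-interacting smooth, strongly convex functions by following each long step with short steps that repair its damage. Up to logarithmic factors, the cost is the product of the components' condition numbers, and they give a nearly optimal accelerated version. The repair idea and the product form of $N_\cup$ both have counterparts there. Our losses are adversarial and need not be smooth or separable, and Theorem 4 shows that no fixed interleaving of steps can exploit the gaps in this setting. Long, cyclic and random steps have also been used to accelerate smooth offline optimization [2, 7, 8, 14].

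Several proof ingredients come from elsewhere. Learning from a random subset of rounds is the idea behind label efficient prediction [3], and our deterministic rule uses the method of conditional expectations. Orthogonal gradients, as in (4), appear in the lower bounds of Abernethy et al. [1]. The nonnegative regret of the moving target in Theorem 5 is an instance of the best-case bounds studied in [6, 9]. The second term of the function in Theorem 6 adapts the classical construction of Nemirovski and Yudin [13].
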